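# Privacy Preserving Adaptive Experiments with Overlapping Subgroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive trial pays for accurate effect estimates with regret. For $M$ disjoint patient types, Li, Shi and Simchi-Levi (2024) found that differential privacy shortens the Pareto curve between the two but does not move it. We treat an arbitrary family of $M$ overlapping subgroups, with two arms, bounded outcomes and no model for the effects. We assume seasonal arrivals and subgroup sizes known up to a constant factor, and we estimate average effects over the second half of the trial.

We define a covering program with value $\Gamma(\alpha)$. At Bernoulli instances with constant gaps, error of order $\alpha$ on all subgroups costs every design regret $\Omega(\Gamma(\alpha))$. We give a jointly private design with error $O(\alpha)$ that adds regret $\tilde O(\Gamma(\alpha))$ to a given private treatment policy. It publishes an effect function with correct subgroup averages if every subgroup has $\tilde\Omega(1/(\varepsilon\alpha^2))$ patients, which is necessary for some families. It publishes the table of effects if subgroups have $\tilde\Omega(1/\alpha^2+1/(\varepsilon\alpha))$ patients and some private design with unlimited regret and twice the horizon can do so. The cost of privacy, which for tables can be polynomial in $M$, therefore falls on enrollment and not on regret. These results hold under pure privacy, and in polynomial time under approximate privacy. Knowledge of the sizes cannot be dropped: without it, pure privacy can raise regret from polylogarithmic to nearly linear.

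## 1. Introduction

### 1.1 Background

To measure a treatment effect, a trial must give some patients the inferior arm. Simchi-Levi and Wang (2023) quantified this conflict for the average effect. Li, Shi and Simchi-Levi (2024) did so for the conditional average treatment effect (CATE) of $M$ patient types, assuming no relation between the types. There, error $\alpha$ for every type costs regret of order $M/\alpha^2$, with or without privacy.

Both findings rely on each patient having exactly one type. Consider a trial that records $d$ binary attributes, such as sex, age group, diagnoses and genetic markers. It has $2^d$ types, and most never appear. The report instead concerns women, diabetics, older carriers of a mutation, and so on. These subgroups overlap. Overlap helps welfare, because one randomized patient is informative about many subgroups.

***Question 1:** How much regret is needed to estimate the effects on all members of a given family of subgroups?*

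Overlap hurts privacy for the same reason, because one record now enters many estimates. Privately publishing even the frequencies of $M$ attributes requires a sample polynomial in $M$, where $\log M$ suffices without privacy (Hardt and Talwar 2010, Bun et al. 2014). This suggests that a private trial must give the inferior arm to many more patients. The assignments can also leak information, because the choice of whom to randomize depends on the features of earlier patients.

***Question 2:** When subgroups overlap, does privacy force more patients to receive the inferior arm?*

Under seasonal arrivals and up to logarithmic factors, we show that it does not if the subgroup sizes are roughly known. If they are unknown, it can.

### 1.2 Problem Formulation

There are $n$ patients, with $n$ even. The record of patient $t$ is a feature $x_t\in\mathcal X$ and potential outcomes $r_t(0),r_t(1)\in[0,1]$. The design sees $x_t$, assigns an arm $a_t$, and observes $r_t(a_t)$.

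In an *instance*, records are independent, $x_t\sim P_t$, and the law of the outcomes given the feature does not depend on $t$. The CATE $\Delta(x)=\mathbb E[r_t(1)-r_t(0)\mid x_t=x]$ is arbitrary. The regret is
$$\mathcal R=\mathbb E\sum_{t\le n}|\Delta(x_t)|\,\mathbf 1\{a_t\text{ is the inferior arm at }x_t\}.$$

Let $\mathcal G$ be any family of $M$ subsets of $\mathcal X$, called subgroups. All sets and functions are measurable, and $\mathcal X$ contains a point $\bot$ that lies in no subgroup. Put $\mu_1=\sum_{t\le n/2}P_t$ and $\mu=\sum_{t>n/2}P_t$. The design does not know these measures.

**Assumption 1.** For a known constant $\kappa\ge1$:

1. *(Seasonal arrivals.)* $\mu/\kappa\le\mu_1\le\kappa\mu$.
2. *(Rough sizes.)* There are public numbers $N_g>0$ with $N_g\le\mu(g)\le\kappa N_g$ for all $g\in\mathcal G$.

Part 1 extends the seasonal condition of Li et al. (2024) to general features. Write $f_{\min}=\min_gN_g$.

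Let $n_g$ be the number of second-half patients in $g$. Let $f[g]$ be the average of a function $f$ over their features, with $f[g]=0$ if $n_g=0$. The targets are the subgroup effects $\Delta[g]$. For a single type that occurs in the second half, this is its CATE. We consider two forms of release:

- a **function** $\hat f$, with error $\max_g|\hat f[g]-\Delta[g]|$;
- a **table** $(\hat\Delta_g)_{g\in\mathcal G}$, with error $\max_g|\hat\Delta_g-\Delta[g]|$.

A function gives each patient a personal estimate, and these estimates are right on average in every subgroup. A table reports the averages themselves.

Write $P\approx_{\varepsilon,\delta}Q$ if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$.

**Definition 1.** A design is *$(\varepsilon,\delta)$-private* if, for any two fixed sequences of records that differ only in record $t$, the two joint laws of $(a_s)_{s\ne t}$ and the release are $\approx_{\varepsilon,\delta}$. Privacy is *pure* if $\delta=0$.

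This is joint differential privacy (Kearns et al. 2014). It protects features and outcomes, and it implies anticipating privacy (Shariff and Sheffet 2018, Chen et al. 2022). Like those notions, it presumes that a patient's own arm is hidden from the others.

Learning which arm is better is a separate problem, and we take a solution to it as given. A **base policy** acts on $n$ slots, each holding a patient or a blank. It is $(\varepsilon,\delta)$-private under any change of one slot. For the outcome laws at hand, its regret is at most $\mathcal R_0$ on every fixed sequence of features and blanks. Examples are a known optimal rule, with $\mathcal R_0=0$, and private linear bandit algorithms when rewards are linear (Shariff and Sheffet 2018, Zhou 2026). Our error bounds hold even if the base policy uses a wrong model.

Throughout, $\alpha\in(0,1]$, $\varepsilon\in(0,1/2]$ and $\delta\in[0,1/2]$. The letter $C$ denotes universal constants, and $C_\kappa$ denotes constants that depend only on $\kappa$. Put
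$$L=\log(Mn)\ \text{ if }\delta=0,\qquad L=\log^3(Mn/\delta)\ \text{ if }\delta>0.$$
The notation $\tilde O,\tilde\Omega$ hides powers of $L$.

**Technical Difficulties and Our Contribution**

**1. Choosing whom to randomize.** Patients who belong to many subgroups are the most useful, and small parts of a subgroup can be ignored. A covering program captures both effects and bounds the regret of every design from below (Theorem 1). The program depends on the unknown joint law of all $M$ memberships. We solve it privately from the first half, losing only logarithmic factors (Lemma 1).

**2. Reproducing many estimates with one private release.** We fit one bounded function that reproduces all $M$ inverse-propensity estimates (Theorem 2). Boosting finds such a function, but standard composition charges every patient for every step. For pure privacy we instead draw an entire boosting sequence with one exponential mechanism, and show that no further step would improve it much.

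The function must be clipped to limit sensitivity, and clipping can increase an inverse-propensity loss. We control this effect through the mechanism's privacy with respect to *who was randomized*. For polynomial time, we retire features whose privacy budget is spent and refit them in a new stage. Their mass shrinks geometrically across stages.

**3. Locating the cost of privacy.** We convert any private design that publishes a table into one with nearly optimal regret (Theorem 4). This needs no knowledge of the best private error for $\mathcal G$. We then show that privacy can shorten the curve more than it does for disjoint types, and that unknown sizes can move the curve (Propositions 2 and 3).

### 1.3 Literature Review

**Adaptive Experiment Design.** Li et al. (2025) extend their private design to Lipschitz outcome functions. Ma et al. (2026) characterize regret against interval length in several reward models, for one target at a time. Table 1 compares these settings with ours. Like theirs, our lower bound is a two-point argument related to the modulus of continuity (Donoho 1994).

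| | Targets | Reward model | Privacy |
|---|---|---|---|
| Li et al. (2024) | disjoint types | none | approximate |
| Li et al. (2025) | integrated CATE error | Lipschitz | joint |
| Ma et al. (2026) | one functional at a time | finite, linear, Hölder | none |
| This paper | any finite family of subgroups, simultaneously | none | pure or approximate |

*Table 1. Results on regret against estimation error.*

**Differentially Private Bandit Learning.** Luu (2026) shows that hidden exploration amplifies joint privacy, so that extra patients on a good arm can replace extra exploration. We use the same amplification. Subsampling at rate $p$ permits a privacy parameter of only about $\log(1+\varepsilon/p)$ on the sample, so by itself it does not remove a polynomial dependence on $M$.

**Differentially Private Estimation and Inference.** The closest precedent for our conclusion is Beimel et al. (2015), who move the cost of private classification to unlabeled examples by relabeling them. Our criterion for functions is multiaccuracy (Hébert-Johnson et al. 2018), which Kern et al. (2024) apply to CATE. Błasiok et al. (2024) derive multicalibration from the local optimality of loss minimizers. Updates along inverse propensities come from van der Laan and Rubin (2006).

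Fitzsimons (2026) and Zou (2026) avoid stepwise composition in pure private query release, with fully observed records and bounds that depend on the size of the domain. Our tools include the exponential mechanism (McSherry and Talwar 2007) and individual privacy accounting (Gupta et al. 2010, Feldman and Zrnic 2021, Ghazi et al. 2024).

## 2. A Warm-up: The Cost of Accuracy Without Privacy

Think of $p(x)$ as the rate at which patients with feature $x$ receive the inferior arm. A change $h$ in their mean outcome is detectable only if $\int ph^2d\mu$ is at least a constant. Every change that moves a subgroup effect by $\alpha$ must be detectable. This leads to the following program.

**Definition 2.** A function $p\ge0$ is *feasible* if $\int ph^2d\mu\ge1$ for every $h:\mathcal X\to[0,1]$ such that $\int_gh\,d\mu\ge\alpha\mu(g)$ for some $g\in\mathcal G$. The *exploration cost* is
$$\Gamma(\alpha)=\inf\Big\{\int p\,d\mu:\ p\text{ feasible}\Big\}.$$

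**Theorem 1.** *Let Assumption 1 hold and $\alpha f_{\min}\ge80$. Let $\nu$ have Bernoulli outcomes with means in $[1/4,3/4]$ and $|\Delta|\ge\gamma>0$ everywhere. Suppose that a design, private or not, has error below $\gamma\alpha/32$ with probability at least $0.9$ on every Bernoulli instance with the same arrivals and with means within $\gamma/4$ of those of $\nu$. Then its regret at $\nu$ is at least $\Gamma(\alpha)/\gamma$.*

The bound holds for both forms of release. It holds even if the design knows the arrival laws and the optimal arms.

**Proposition 1.** *Under Assumption 1, $\ 1\le\alpha^2\Gamma(\alpha)\le\min\{M,\,n/(2f_{\min})\}$. For disjoint subgroups, $\alpha^2\Gamma(\alpha)=M$. Suppose instead that the subgroups share a core and are otherwise disjoint, and that each has a fraction $\eta$ of its mass outside the core. Then $\alpha^2\Gamma(\alpha)\le4$ for $\alpha\ge2\eta$, and $\alpha^2\Gamma(\alpha)\ge M\eta^2$ for $\alpha\le\eta$.*

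With overlap, regret times squared error is therefore no longer constant along the curve.

## 3. Privacy Is Almost Free: Cover, Randomize and Fit

We now describe the design **DP-CoverFit**. It uses the notation
$$J=\lceil\log_2n\rceil+1,\qquad u=8\log(Mn),\qquad\delta'=\delta e^{-u},\qquad b_g=\alpha N_g.$$
Let $\Lambda$ be the least power of two that is at least $L\log_2(4/\alpha)$. We assume throughout this section that, for a large enough $C$,
$$f_{\min}\ge CL\log n\,\Big(\frac1{\alpha^2}+\frac1{\varepsilon\alpha}\Big).\tag{1}$$
Up to logarithms, this is already needed to estimate one mean under pure privacy.

A *level* is a number $\rho\in\{1,1/2,\dots,2^{1-J}\}$. A subgroup $g$ is *relevant* at $\rho$ if $1/b_g\le\rho\le2/(\alpha b_g)$, and its *price* there is $K_g=12\kappa^3\rho b_g^2$. For a collection $\mathcal S$ of subgroups, $K(\mathcal S)$ is the sum of their prices. Let $\#_1(A)$ and $\#_2(A)$ count the patients with features in $A$ in the first and second half.

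**Step 1 (Cover).** The base policy treats the first half. Then, at each level $\rho$, choose a collection $\mathcal S$ of relevant subgroups, and call its union $U_\rho$.

- If $\delta=0$, put $\lambda_1=\varepsilon/(2J)$. Draw $\mathcal S$ with probability proportional to $\exp\{\lambda_1[\#_1(\bigcup\mathcal S)-K(\mathcal S)]\}$.
- If $\delta>0$, put $\lambda_1=\varepsilon/(2J+4\log(1/\delta'))$. Start from $\mathcal S=\emptyset$ and visit the relevant subgroups in a fixed order. Add $g$ with odds $\exp\{\lambda_1[\#_1(g\setminus\bigcup\mathcal S)-K_g]\}$ to one.

Set $p(x)=\Lambda\max\{\rho:x\in U_\rho\}$, with $\max\emptyset=0$. By (1), $p\le2\Lambda/(\alpha^2f_{\min})\le1$.

The next lemma says that $p$ is nearly as cheap as the optimum. It also says that inverse-propensity weighting has small variance once a few patients are trimmed from each subgroup. Put $g^\circ=\{x\in g:p(x)\ge L/b_g\}$.

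**Lemma 1.** *Step 1 is $(\varepsilon,\delta')$-differentially private as a map from first-half features to $(U_\rho)_\rho$. Under Assumption 1, $\mathbb E\int p\,d\mu\le7\Lambda\Gamma(\alpha)$. Moreover, with probability at least $1-1/(4n)$, every $g$ satisfies*
$$\tfrac34N_g\le n_g\le\tfrac32\kappa N_g,\qquad\#_2(g\setminus g^\circ)\le C_\kappa b_g,\qquad\sum_{t>n/2,\ x_t\in g^\circ}\frac1{p(x_t)}\le\frac{C_\kappa b_g^2}{L}.\tag{2}$$

From here on, sums over $t$ run over the second half. We abbreviate $p(x_t),f(x_t),\dots$ to $p_t,f_t,\dots$.

**Step 2 (Randomize).** For each second-half patient, draw a secret $S_t\sim\mathrm{Bernoulli}(p_t)$ and a fair coin $c_t\in\{0,1\}$. If $S_t=0$, the base policy treats the patient. If $S_t=1$, assign arm $c_t$ and pass a blank to the base policy. The variable
$$Z_t=(2c_t-1)(2r_t(c_t)-1)\in[-1,1]$$
has conditional mean $\Delta_t$ given $x_t$, and it is observed when $S_t=1$.

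**Step 3 (Fit).** Apply the following procedure to the second-half patients with $p_t\le\varepsilon$. Its test functions are
$$\mathcal H=\{h_g:g\in\mathcal G\},\qquad h_g(x)=\frac{L}{b_g\,p(x)}\mathbf 1\{x\in g^\circ,\ p(x)\le\varepsilon\}\in[0,1].$$

> **Fit, for $\delta=0$.** A *word* $w$ is a finite sequence of letters $\pm h$ with $h\in\mathcal H$. Let $f_\emptyset=0$, and let $f_{wa}$ be $f_w+a$ clipped to $[-9,9]$. Put
> $$\Phi(f)=\sum_t\big(p_tf_t^2-2S_tZ_tf_t\big).$$
> Draw $w$ with probability proportional to $(4M)^{-|w|}e^{-\Phi(f_w)/36}$, and return $\hat f=f_w$.

These weights are summable, because $\Phi$ is bounded and there are at most $2M$ letters.

> **Fit, for $\delta>0$.** Put $\lambda_2=1/(1601J+4\log(1/\delta'))$, $\tau=u/\lambda_2$ and $W_1=\mathcal X$. For stages $k=1,\dots,J$:
>
> 1. Set the functions $f$ and $v$ to zero on $W_k$. A point of $W_k$ is *active* while $f^2+v\le1600$ there.
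> 2. The candidates are "stop", with score $0$, and the moves $m=\pm h\mathbf 1_{\rm active}$ for $h\in\mathcal H$, with score $q(m)-2\tau$, where
> $$q(m)=\sum_t\big[m_t(S_tZ_t-p_tf_t)-p_tm_t^2\big].$$
> 3. Draw a candidate with probability proportional to $e^{\lambda_2\cdot\text{score}}$. If it is a move $m$, add $m$ to $f$ and $m^2$ to $v$, and return to line 2. The stage ends at "stop" or after $n$ draws.
> 4. Let $W_{k+1}$ be the set of inactive points of $W_k$.
>
> Finally set $f=0$ on $W_{J+1}$ and return $\hat f=f$.

The guarantee for Fit needs no assumption on arrivals.

**Theorem 2.** *Fix at most $n$ arbitrary features, rates $p_t\in[0,1]$, and a set $\mathcal H$ of at most $M$ functions $\mathcal X\to[0,1]$. The output of Fit satisfies $|\hat f|\le41$, and the following hold.*

*(a) Let $S_t\sim\mathrm{Bernoulli}(p_t)$ and $Z_t\in[-1,1]$ with mean $\Delta_t$ all be independent. With probability at least $1-1/(4n)$,*
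$$\Big|\sum_tp_th_t(\hat f_t-\Delta_t)\Big|\le2\sum_tp_th_t^2+CL\qquad\text{for all }h\in\mathcal H.$$

*(b) For any fixed inputs, the laws of $\hat f$ with and without patient $t$ are $\approx_{S_t+42p_t,\ \delta'}$.*

By (b), a randomized patient loses a constant amount of privacy. This happens only with the hidden probability $p_t\le\varepsilon$. Combining the three steps gives our first main result.

**Theorem 3 (publishing a function).** *Suppose that $f_{\min}\ge CL\log n/(\varepsilon\alpha^2)$. Then DP-CoverFit, releasing $\hat f$, is $(C\varepsilon,C\delta)$-private. Under Assumption 1, its error is at most $C_\kappa\alpha$ with probability at least $1-1/n$, and*
$$\mathcal R\le\mathcal R_0+CL\log(2/\alpha)\,\Gamma(\alpha).\tag{3}$$
*If $\delta>0$, it uses $\mathrm{poly}(n,M)$ arithmetic operations and membership tests, apart from the base policy.*

For example, take the subgroups defined by at most $k$ of $d$ binary attributes that contain at least a fixed fraction of the population. Under pure privacy the added regret is $O((k\log d+\log n)\log(2/\alpha)/\alpha^2)$. Estimating each type separately would cost $2^d/\alpha^2$.

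An outsider does not know the enrolled features and cannot compute $\hat f[g]$. To publish numbers, we add one step. It takes any private design $\mathcal A$ and runs it on simulated patients, so the regret of $\mathcal A$ harms nobody.

**Step 4 (Tabulate).** Form a list as follows. A patient with $p_t\le\varepsilon$ contributes $(x_t,\hat f_t)$. A patient with $p_t>\varepsilon$ contributes $S_t/p_t$ copies of $(x_t,Z_t)$, which is an integer number. Cut the list, or pad it with $(\bot,0)$, to length $n$.

Draw $2n$ entries independently and uniformly. Turn an entry $(x,z)$ into a patient with feature $x$ and outcomes $r(1)=\frac12+\frac z{82}$ and $r(0)=\frac12-\frac z{82}$. Run $\mathcal A$ on these patients. Release its table multiplied by $41$ and clipped to $[-1,1]$.

**Theorem 4 (publishing the table).** *Assume (1). Let $\mathcal A$ be an $(\varepsilon,\delta)$-private design with horizon $2n$ and arbitrary regret. Suppose that its table has error at most $\alpha$, with probability at least $1-\beta$, on every instance with i.i.d. arrivals whose expected second-half subgroup sizes lie in $[N_g/2,\,2\kappa N_g]$.*

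*Then DP-CoverFit with Step 4 is $(C\varepsilon,C\delta)$-private. Under Assumption 1, its regret satisfies (3), and its table has error at most $C_\kappa\alpha$ with probability at least $1-\beta-1/n$. If $\delta>0$, it takes polynomial time apart from the base policy and one run of $\mathcal A$.*

For instance, $\mathcal A$ may be a fully randomized trial that adds Laplace noise to all subgroup sums and counts. It needs $f_{\min}=\tilde\Omega(1/\alpha^2+M/(\varepsilon\alpha))$. Theorem 4 keeps this requirement on enrollment, but randomizes only $\tilde O(\Gamma(\alpha))$ patients in expectation.

## 4. Pareto Optimal Curve

Theorems 1, 3 and 4 together answer both questions.

**Corollary 1.** *Let $\nu$ be as in Theorem 1, with $\gamma$ and $\kappa$ constant. Assume the conditions of Theorem 3 or Theorem 4, and $\mathcal R_0=\tilde O(\Gamma(\alpha))$ at $\nu$. Then a private design has regret $\tilde O(\Gamma(\alpha))$ at $\nu$ and error $O(\alpha)$ for all outcome laws, with the probability given in that theorem. Every design that guarantees error below $\gamma\alpha/32$ in the sense of Theorem 1 has regret $\Omega(\Gamma(\alpha))$ at $\nu$.*

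On this range, the curve is $\mathcal R=\Gamma(\alpha)$ with or without privacy, up to constants in the error and logarithms in the regret. Privacy affects where the curve ends. The end with small regret depends on $\mathcal R_0$. At the end with small error, disjoint types need only (1), but overlapping subgroups can need the stronger condition of Theorem 3.

**Proposition 2.** *For $\alpha\le1/15$ there is a family of at most $1/\alpha^2$ subgroups of a finite set of types with the following property. Let every type occur equally often in each half, and let $\delta\le1/(10n)$. If an $(\varepsilon,\delta)$-private design has error at most $\alpha$ with probability at least $0.9$ for all outcome laws, then $\min_g\mu(g)>1/(800\varepsilon\alpha^2)$.*

It remains to examine Assumption 1(2). For disjoint subgroups, a Laplace histogram of the first half supplies the sizes (see Section 6.3). For general families the assumption cannot be removed.

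**Proposition 3.** *Let $f\ge1$ be an integer, $N=\lceil2f/\alpha\rceil$, $s=\lceil2N\varepsilon\rceil+1$, $M\ge s$ and $n=2(N+Mf)$. There are $M$ subgroups and a set of instances such that:*

*(a) in every instance, $\mu_1=\mu$, arm 1 is optimal everywhere, $\min_g\mu(g)=f$, and $\Gamma(\alpha)\le(s+4)/\alpha^2$;*

*(b) any single $(\varepsilon,0)$-private design that has error below $1/8$ with probability at least $0.9$ on all these instances has regret at least $M/1000$ on one of them.*

Fix $\varepsilon$ and a small $\alpha$, and take $f=\Theta(\log^2M)$ large enough for Theorem 3. A private design that is told the sizes has regret $O(\log^3n)$. So does a non-private design that reads them from the first half. A purely private design that is not told the sizes has regret $\Omega(n/\log^2n)$.

## 5. Concluding Remarks

Under seasonal arrivals and roughly known sizes, one covering program determines the regret needed for any finite family of subgroups. Privacy can require more patients, but it raises this regret only by logarithmic factors.

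Several questions remain. We have no efficient algorithm under pure privacy, and we have not optimized the logarithms or derived limit distributions. Our guarantee for a published function concerns the enrolled second-half patients. We have not proved it for new patients at the same sample size.

## 6. Appendix

### 6.1 Preliminaries

A sum $X$ of independent $[0,1]$ variables satisfies the Chernoff bound
$$\Pr(X>2\mathbb EX+u)\le e^{-u}.\tag{4}$$
Let $S_t,Z_t$ be as in Theorem 2(a), and fix $h_t\in[0,1]$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb Ee^{\pm h_tS_tZ_t}\le\exp(\pm p_th_t\Delta_t+p_th_t^2)$. Hence, with probability at least $1-2e^{-u}$,
$$\Big|\sum_th_t(S_tZ_t-p_t\Delta_t)\Big|\le\sum_tp_th_t^2+u.\tag{5}$$

In each of Sections 6.3–6.5, the exceptional events that we introduce have total probability $O(MnJe^{-u})$. This is at most $1/(4n)$, because (1) makes $n$ larger than any chosen constant.

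The next lemma is a multiplicative form of the fact that privacy prevents overfitting (Bassily et al. 2016, Feldman and Steinke 2017).

**Lemma 2.** *Let $Y$ be the output of a $(1,\delta')$-differentially private algorithm on at most $n$ independent inputs $\xi_t$. Let $\phi_t(Y,\xi_t)\in[0,1]$. Put $A=\sum_t\phi_t(Y,\xi_t)$ and $\bar A=\sum_t\mathbb E_{\xi_t'}\phi_t(Y,\xi'_t)$, where $\xi_t'$ is a fresh copy of $\xi_t$. With probability at least $1-4n\delta'-2e^{-u}$,*
$$A\le8\bar A+2u\qquad\text{and}\qquad\bar A\le8A+16u.$$

*Proof.* Let $\zeta$ be an independent standard Laplace variable. The pair $(Y,A+\zeta)$ is $(2,\delta')$-private. Let $E$ be an event determined by this pair. Compare the expectation of $\mathbf 1_E\phi_t(Y,\xi_t)$ with its value when the algorithm receives $\xi'_t$ in place of $\xi_t$. Summing over $t$ gives
$$\mathbb E[\mathbf 1_EA]\le e^2\mathbb E[\mathbf 1_E\bar A]+n\delta',\qquad\mathbb E[\mathbf 1_E\bar A]\le e^2\mathbb E[\mathbf 1_EA]+n\delta'.$$

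Take $E=\{A+\zeta>e^2\bar A+2u\}$. On $E$ we have $A-e^2\bar A\ge u-(\zeta-u)_+$. The first inequality then gives $u\Pr(E)\le n\delta'+e^{-u}/2$. Since $\zeta\ge0$ with probability $1/2$ and $u\ge1$,
$$\Pr(A>e^2\bar A+2u)\le2\Pr(E)\le2n\delta'+e^{-u}.$$
The second inequality, with $E=\{\bar A>e^2(A+\zeta+2u)\}$, bounds $\Pr(\bar A>e^2(A+2u))$ in the same way. ∎

**Lemma 3.** *Two procedures make a bounded number of adaptive draws. After any history they have the same finite set of candidates $m$, with weights $e^{\lambda s(m)}$ and $e^{\lambda s'(m)}$. Suppose that $|s(m)-s'(m)|\le c\,d(m)$, where $d(m)\in[0,1]$ may depend on the history, and that $\sum_id(m_i)^2\le V$ along every path. If $\lambda c\le1/4$, the path laws satisfy $Q\approx_{\eta,\delta'}Q'$ with $\eta=\lambda c\,(V+4\log(1/\delta'))$.*

*Proof.* We may assume $c>0$. Put $\theta=1/(2\lambda c)\ge2$. At one step let $y=\theta\lambda(s'-s)$, so that $|y|\le d/2$. Let $\mathbb E$ denote the conditional expectation under $Q$.

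The one-step likelihood ratio is $r=e^{y/\theta}/\mathbb Ee^{y/\theta}$. By Jensen's inequality, $r^\theta\le e^{y-\mathbb Ey}$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$,
$$\mathbb E\big[r^\theta e^{-y^2}\big]\le(1+\mathbb Ey)e^{-\mathbb Ey}\le1.$$
Multiplying over the steps gives $\mathbb E_Q(dQ'/dQ)^\theta\le e^{V/4}$. Therefore
$$Q'(dQ'/dQ>e^\eta)\le e^{V/4-(\theta-1)\eta}\le\delta',$$
where we used $\theta-1\ge\theta/2$. The reverse comparison is symmetric. ∎

### 6.2 Proof of Theorem 1 and Proposition 1

**Theorem 1.** Consider the measure that gives each set $A$ the expected number, under $\nu$, of patients with features in $A$ who receive the inferior arm. It is at most $\mu_1+\mu\le(1+\kappa)\mu$, so it has a density $p$ with respect to $\mu$. The regret is at least $\gamma\int p\,d\mu$. It suffices to show that $\gamma^2p$ is feasible.

Fix $g$ and $h$ as in Definition 2. Define $\nu'$ by moving the mean of the inferior arm by $\gamma h(x)/4$, in the direction that increases $\Delta(x)$. As $\gamma\le1/2$, the new means lie in $[1/8,7/8]$. The chain rule and the bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ give
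$$\mathrm{KL}(P_\nu\|P_{\nu'})\le\tfrac47\gamma^2\int ph^2d\mu$$
for the laws of the observed history and the release.

The sum $\sum_{t>n/2,\,x_t\in g}h_t$ has mean at least $\alpha\mu(g)\ge80$. By Chebyshev's inequality, with probability at least $0.9$ it is at least $\alpha\mu(g)/2$ and $n_g\le2\mu(g)$. On this event the two targets for $g$ differ by at least $\gamma\alpha/16$.

Consider the event that the estimate for $g$ is less than $\gamma\alpha/32$ from its target under $\nu$. It has probability at least $0.9$ under $\nu$ and at most $0.2$ under $\nu'$. Pinsker's inequality gives $\mathrm{KL}\ge0.98$, and so $\gamma^2\int ph^2d\mu\ge1$. ∎

**Proposition 1.** The choice $h=\alpha\mathbf 1_g$ shows that a feasible $p$ has $\int_gp\,d\mu\ge1/\alpha^2$. This gives the general lower bound and the lower bound for disjoint subgroups.

By Cauchy–Schwarz, $\int_gh\,d\mu\ge\alpha\mu(g)$ implies $\int_gh^2d\mu\ge\alpha^2\mu(g)$. Thus both $\sum_g\mathbf 1_g/(\alpha^2\mu(g))$ and the constant $1/(\alpha^2f_{\min})$ are feasible.

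In the last example, if $\alpha\ge2\eta$, any such $h$ averages at least $\alpha/2$ on the core. So a constant rate on the core with total mass $4/\alpha^2$ is feasible. If $\alpha\le\eta$, take $h=\alpha/\eta$ on the part of $g$ outside the core and zero elsewhere. This forces mass $\eta^2/\alpha^2$ on each of $M$ disjoint sets. ∎

### 6.3 Proof of Lemma 1

**Privacy.** For $\delta=0$, each of the $J$ levels is an exponential mechanism with sensitivity one and costs $2\lambda_1$.

For $\delta>0$, suppose that a feature $x$ is replaced by $x'$. The score for adding $g$ changes by at most one, and only if $x$ or $x'$ lies in $g\setminus\bigcup\mathcal S$. At most two such subgroups are added per level. Apply Lemma 3 with $c=1$ and $V=2J$.

**Two properties of the cover.** By (1), $\lambda_1K_g\ge2u$ and $\rho b_g^2\ge b_g\ge u$ whenever $g$ is relevant at $\rho$. We claim that, outside exceptional events, at every level
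$$\#_1(g\setminus U_\rho)\le2K_g\ \text{ for all relevant }g,\qquad\#_1(U_\rho)\ge K(\mathcal S)/2.\tag{6}$$

Let $\delta=0$. If the first inequality fails for $g$, then $g\notin\mathcal S$, and adding $g$ multiplies the weight by more than $e^{\lambda_1K_g}$. Adding $g$ is injective on such collections, so this failure has probability at most $e^{-u}$. The empty collection has weight one. The second inequality therefore fails with probability at most
$$\sum_{\mathcal S\neq\emptyset}e^{-\lambda_1K(\mathcal S)/2}\le(1+e^{-u})^M-1\le2Me^{-u}.$$

Let $\delta>0$. Except with probability $e^{-u}$ per decision, a skipped subgroup has at most $2K_g$ uncovered patients, and an added subgroup has at least $K_g/2$. This also gives (6).

**Cost.** Choose a feasible $p^*$ with $\int p^*d\mu\le2\Gamma(\alpha)$, and put $O_\rho=\{p^*\ge\rho\}$. Summing a geometric series gives $\sum_\rho\rho\,\mu(O_\rho)\le4\Gamma(\alpha)$. We claim that, for $g$ relevant at $\rho$,
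$$a:=\mu(g\setminus O_\rho)\le\kappa^2\rho b_g^2.\tag{7}$$
If $a\le\alpha\mu(g)$, this holds because $\alpha\mu(g)\le\kappa b_g$ and $\rho b_g\ge1$. Otherwise, test $p^*$ with $h=(\alpha\mu(g)/a)\mathbf 1_{g\setminus O_\rho}$. This gives $1\le\rho\alpha^2\mu(g)^2/a$, which implies (7).

By (4) and (7),
$$\#_1(g\setminus O_\rho)\le2\mu_1(g\setminus O_\rho)+u\le3\kappa^3\rho b_g^2=K_g/4.$$
Together with (6), this gives $K(\mathcal S)/2\le\#_1(U_\rho)\le\#_1(O_\rho)+K(\mathcal S)/4$. Hence $K(\mathcal S)\le4\#_1(O_\rho)$. Using (7) again,
$$\mu(U_\rho)\le\mu(O_\rho)+\frac{K(\mathcal S)}{12\kappa}\le\mu(O_\rho)+\frac{\#_1(O_\rho)}{3\kappa}.$$
The right side has expectation at most $\frac43\mu(O_\rho)$. Also $\int p\,d\mu\le\Lambda\sum_\rho\rho\,\mu(U_\rho)$, and the exceptional events contribute at most one to $\mathbb E\int p\,d\mu$. Hence $\mathbb E\int p\,d\mu\le6\Lambda\Gamma(\alpha)+1\le7\Lambda\Gamma(\alpha)$.

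**Variance.** The bounds on $n_g$ in (2) are multiplicative Chernoff bounds. Next, apply Lemma 2 to the first-half features and the indicator of $g\setminus U_\rho$. With (6), it gives $\mu_1(g\setminus U_\rho)\le16K_g+16u$. The second half is independent of $U_\rho$, and $\mu\le\kappa\mu_1$. So (4) gives
$$\#_2(g\setminus U_\rho)\le C_\kappa\rho b_g^2\qquad\text{whenever }g\text{ is relevant at }\rho.\tag{8}$$

Let $\rho_1<\dots<\rho_\ell$ be the levels at which $g$ is relevant. Then $\rho_1<2/b_g$, $\rho_\ell>1/(\alpha b_g)$ and $\ell\le\log_2(4/\alpha)$. On $U_{\rho_1}$ we have $p\ge L/b_g$. Thus $g\setminus g^\circ\subseteq g\setminus U_{\rho_1}$, and (8) gives the second bound in (2).

For the third bound, classify the patients in $g^\circ$ by the largest $i$ with $x_t\in U_{\rho_i}$.

- Those with no such $i$ number at most $C_\kappa b_g$, and each has $1/p_t\le b_g/L$.
- Those with a given $i<\ell$ lie outside $U_{2\rho_i}$. They number at most $C_\kappa\rho_ib_g^2$, and each has $1/p_t\le1/(\Lambda\rho_i)$.
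- Those with $i=\ell$ number at most $2\kappa N_g$, and each has $1/p_t\le\alpha b_g/\Lambda$.

The total is at most $C_\kappa b_g^2(1/L+\ell/\Lambda)\le C_\kappa b_g^2/L$. ∎

The $N_g$ may also be computed from the first-half features by an $(\varepsilon,0)$-private algorithm. They must then stay above a public value satisfying (1), and meet Assumption 1(2) except with probability $O(1/n)$. The proof still applies, with this probability added to the failure bound. Indeed, Step 1 then has privacy parameter $2\varepsilon\le1$, and the sets $g\setminus O_\rho$ do not depend on the $N_g$.

### 6.4 Proof of Theorem 2

By (5), part (a) follows once we show that, outside exceptional events,
$$\Big|\sum_th_t(S_tZ_t-p_t\hat f_t)\Big|\le\sum_tp_th_t^2+CL\qquad\text{for all }h\in\mathcal H.\tag{9}$$
We condition on all the $Z_t$. The $S_t$ remain independent.

#### 6.4.1 The case $\delta=0$

The term of patient $t$ in $\Phi/36$ ranges over an interval of length at most $S_t+81p_t/36$. This proves (b). Flipping one $S_t$ changes $\Phi/36$ by at most $1/2$. So $w$ is also $(1,0)$-private as a function of $(S_t)$.

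Fix a letter $a=\sigma h$, with $\sigma=\pm1$. If $\Phi(f_w)-\Phi(f_{wa})>36(u+\log4M)$, then the word $wa$ is more than $e^u$ times as likely as $w$. The map $w\mapsto wa$ is injective. Hence, with probability at least $1-e^{-u}$,
$$\Phi(f_w)-\Phi(f_{wa})\le36(u+\log4M).\tag{10}$$

Write $f_{wa}-f_w=\sigma(h-d)$, where $d$ is the part removed by clipping. Then $0\le d\le h$, and $d(x)>0$ only if $\sigma f_w(x)>8$. Expanding $\Phi$ gives
$$\begin{aligned}\Phi(f_w)-\Phi(f_{wa})&=\sum_t\big[2\sigma(h_t-d_t)(S_tZ_t-p_t\hat f_t)-p_t(h_t-d_t)^2\big]\\&\ge2\sigma\sum_th_t(S_tZ_t-p_t\hat f_t)-2\sum_td_t(S_t-8p_t)-\sum_tp_th_t^2.\end{aligned}$$

The function $d$ depends on $(S_t)$ only through $w$. Lemma 2 with $\phi_t=d_tS_t$ therefore gives $\sum_td_t(S_t-8p_t)\le2u$. Combining this with (10) for all letters proves (9).

#### 6.4.2 The case $\delta>0$

Moves vanish at inactive points. So $|f|\le41$ at all times, and at any point the squared moves sum to at most $1601$ per stage. The sets $W_k$, the functions $f,v$ and the candidates are determined by the earlier draws.

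The term of patient $t$ in $q(m)$ has absolute value at most $(S_t+42p_t)|m_t|$. Lemma 3 with $d(m)=|m_t|$ and $V=1601J$ proves (b). With $c=1$, it also shows that the sequence of draws is $(1,\delta')$-private as a function of $(S_t)$.

Write $S(W)$ and $p(W)$ for the sums of $S_t$ and $p_t$ over patients with features in $W$. By Lemma 2,
$$S(W_k)\le8p(W_k)+2u\qquad(k\le J+1).\tag{11}$$

Except with probability $2Me^{-u}$ per draw, the chosen score is within $\tau$ of the largest. Then every chosen move has $q\ge\tau$. When "stop" is chosen, every move has $q\le3\tau$.

Over the moves of stage $k$, the values of $q$ telescope:
$$\sum_{\text{moves}}q(m)=\sum_{x_t\in W_k}\Big[S_tZ_tf_t-\tfrac12p_t(f_t^2+v_t)\Big]\le41S(W_k)-800\,p(W_{k+1}),$$
where $f$ and $v$ are taken at the end of the stage. The right side is at most $41n<n\tau$, so the stage ends with "stop". The left side is nonnegative, so (11) gives $p(W_{k+1})\le(p(W_k)+u)/2$. After $J$ stages, $p(W_{J+1})\le1+u\le2u$. By (11), $S(W_{J+1})\le18u$.

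On $W_k\setminus W_{k+1}$, the function $f$ does not change after stage $k$. The condition at "stop" therefore gives
$$\Big|\sum_{x_t\in W_k\setminus W_{k+1}}h_t(S_tZ_t-p_t\hat f_t)\Big|\le\sum_{x_t\in W_k\setminus W_{k+1}}p_th_t^2+3\tau.$$
Patients in $W_{J+1}$ have $\hat f_t=0$ and contribute at most $18u$. Summing proves (9), because $3J\tau+18u\le CL$. ∎

### 6.5 Proof of Theorems 3 and 4

Call a second-half patient *low* if $p_t\le\varepsilon$, and *high* otherwise. Under the hypothesis of Theorem 3, $p\le2\Lambda/(\alpha^2f_{\min})\le\varepsilon$, so every patient is low.

**Regret and running time.** The blanks are determined by the features, the randomness of Step 1 and the $S_t$. Given these, the base policy faces a fixed sequence and has regret at most $\mathcal R_0$. Each randomized patient adds at most one, and their expected number is $\mathbb E\int p\,d\mu$. Lemma 1 now gives (3).

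For $\delta>0$, Steps 1 and 3 make at most $MJ$ and $nJ$ draws, each among at most $2M+1$ candidates. The functions $p$ and $\hat f$ can be evaluated at any point by replaying these draws.

**Error in Theorem 3.** Condition on Step 1 and on all features, and assume (2). Then $\sum_tp_th_g(x_t)^2\le C_\kappa L$. For low patients in $g^\circ$ we have $p_th_g(x_t)=L/b_g$. So Theorem 2(a) bounds the absolute value of the sum of $\hat f_t-\Delta_t$ over these patients by $C_\kappa b_g$. The patients in $g\setminus g^\circ$ add at most $42\,\#_2(g\setminus g^\circ)$. Thus
$$\Big|\sum_{t\text{ low},\ x_t\in g}(\hat f_t-\Delta_t)\Big|\le C_\kappa b_g.\tag{12}$$
When all patients are low, dividing by $n_g\ge3N_g/4$ gives error at most $C_\kappa\alpha$.

**Error in Theorem 4.** The clipped table has error at most $2$. We may therefore assume that $\alpha$ is below a small constant depending on $\kappa$.

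By (1), $L/b_g\le\varepsilon$, so the high patients of $g$ lie in $g^\circ$. Apply (5) to them with $h_t=L/(b_gp_t)$, once as stated and once with $Z_t\equiv1$. By (2),
$$\Big|\sum_{t\text{ high},\ x_t\in g}\Big(\frac{S_tZ_t}{p_t}-\Delta_t\Big)\Big|\le C_\kappa b_g,\qquad\Big|\sum_{t\text{ high},\ x_t\in g}\Big(\frac{S_t}{p_t}-1\Big)\Big|\le C_\kappa b_g.\tag{13}$$
Also apply (5) to all high patients, with $h_t=\varepsilon/(2p_t)$ and $Z_t\equiv1$. It shows that the list has length at most $n/2+n/4+2u/\varepsilon\le n$, so nothing is cut.

By (13), the number of entries in $g$ is within $C_\kappa b_g$ of $n_g$. It therefore lies in $[N_g/2,2\kappa N_g]$. By (12) and (13), the mean $z_g$ of their values is within $C_\kappa\alpha$ of $\Delta[g]$.

Given the list, the simulated patients form an instance with i.i.d. arrivals. Its expected second-half subgroup sizes are these numbers of entries, so the guarantee of $\mathcal A$ applies. Its CATE at $x$ is the mean of $z/41$ over entries with feature $x$.

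By a Chernoff bound, at least $N_g/4$ simulated second-half patients fall in $g$. Given their number, Hoeffding's inequality shows that the target of $\mathcal A$ is within $C\sqrt{u/N_g}\le C\alpha$ of $z_g/41$. The triangle inequality completes the error bound.

**Privacy.** We use one fact about mixtures. If $Q_i\approx_{\eta_i,\delta_i}Q$ with $\eta_i\le C$ for $i=0,1$, then
$$(1-p)Q_0+pQ_1\approx_{O(\eta_0+p\eta_1),\ O(\delta_0+p\delta_1)}Q.\tag{14}$$
To see this, average the bounds $e^{-\eta_i}Q(E)-\delta_i\le Q_i(E)\le e^{\eta_i}Q(E)+\delta_i$. Use Jensen's inequality on the left and $e^{\eta_i}\le1+O(\eta_i)$ on the right.

*Stability of Step 4.* Change one entry of the list, and switch the $2n$ draws to the new list one at a time. Fix all draws but one. The probability $F$ of a given event for the table is a function of the remaining draw, and $\sup F\le e^\varepsilon\inf F+\delta$. The switch moves mass $1/n$, so it changes $\mathbb EF$ by at most $((e^\varepsilon-1)\inf F+\delta)/n$.

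Over the $2n$ switches, the law of the table changes by $\approx_{O(\varepsilon),O(\delta)}$. For $k\le1/\varepsilon$ changed entries, it changes by $\approx_{O(k\varepsilon),O(k\delta)}$. Inserting $k$ entries before cutting and padding changes at most $k$ elements of the final multiset.

*A first-half patient.* By Lemma 1, changing this record changes the law of $p$ by $\approx_{\varepsilon,\delta}$. Given $p$ and the coins of Step 2, the record affects only the base policy, which is private. Composition gives $(O(\varepsilon),O(\delta))$.

*A second-half patient $t$.* Condition on $p$ and on the coins of all other patients, whose law does not depend on record $t$. Let $Q$ be the law of the others' arms and the release when slot $t$ is blank and patient $t$ is omitted from Steps 3 and 4. This law does not depend on record $t$. Let $Q_i$ be the true law given $S_t=i$.

Given the coins, the release is independent of the base policy's assignments. We apply the privacy of the base policy, Theorem 2(b) and the stability of Step 4.

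- If $t$ is low, then $Q_0\approx_{O(\varepsilon),O(\delta)}Q$ and $Q_1\approx_{O(1),O(\delta)}Q$.
- If $t$ is high, the patient does not enter Step 3. Then $Q_0\approx_{\varepsilon,\delta}Q$ and $Q_1\approx_{O(\varepsilon/p_t),O(\delta/p_t)}Q$.

In both cases, (14) with $p=p_t$ shows that the true law is $\approx_{O(\varepsilon),O(\delta)}Q$. This holds for every value of record $t$, so the laws for any two values are $\approx_{C\varepsilon,C\delta}$. ∎

### 6.6 Proof of Propositions 2 and 3

**Proposition 2.** Let $k\ge2$ be the largest power of two with $k\alpha^2\le1/100$. Let $H$ be the Sylvester–Hadamard matrix of order $k$. The types are $1,\dots,k$, and the subgroups are the nonempty sets $\{x:H_{ix}=1\}$ and $\{x:H_{ix}=-1\}$. If each type occurs $q$ times per half, the smallest subgroup has size $kq/2$. Take deterministic outcomes with $\Delta(x)=\sigma_x/2$, for independent uniform signs $\sigma_x$.

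Error at most $\alpha$ determines each coefficient $k^{-1}\sum_xH_{ix}\Delta(x)$ to within $\alpha$. By Parseval's identity, this yields an estimate of $\Delta$ whose squared error, averaged over types, is at most $k\alpha^2\le0.01$. At most $4\%$ of its signs are then wrong. Including the failure event, the expected fraction of wrong signs is at most $0.14$.

Flipping one sign changes $2q\le n/2$ records. If $2q\varepsilon\le1$, group privacy makes the two releases $\approx_{1,\,0.14}$. Each sign is then wrong with probability at least $0.86/(1+e)>0.23$, a contradiction. Hence $kq/2>k/(4\varepsilon)>1/(800\varepsilon\alpha^2)$. ∎

**Proposition 3.** The features are $\bot$, the types $1,\dots,M$, and one *core* feature $c_A$ for each $s$-element set $A\subseteq\{1,\dots,M\}$. The subgroups are
$$g_j=\{j\}\cup\{c_A:j\notin A\}.$$
In instance $\nu_A$, each half consists of $N$ patients with feature $c_A$, followed by $f$ patients of each type. Outcomes are Bernoulli, with mean $3/4$ on arm 1 and $1/4$ on arm 0. We also include the instances $\nu_{A,j}$, in which the mean of arm 0 on type $j$ is raised to $1/2$.

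For (a), put $p=1/(\alpha^2f)$ on the types in $A$ and $p=4/(\alpha^2N)$ on the core. The constraints for $j\in A$ hold directly. For $j\notin A$, the condition $\int_{g_j}h\,d\mu\ge\alpha\mu(g_j)$ forces $h(c_A)\ge\alpha-f/N\ge\alpha/2$. So $p$ is feasible, with mass $(s+4)/\alpha^2$.

For (b), let $T$ be the set of types in which some patient receives arm 0. For $j\in A$, the target for $g_j$ is $1/2$ under $\nu_A$ and $1/4$ under $\nu_{A,j}$. The two laws of the history and release thus have total variation distance at least $0.8$. They agree on the event $j\notin T$, so $\Pr_{\nu_A}(j\in T)\ge0.8$.

Suppose that the regret is below $M/1000$ on every $\nu_A$. Then $\mathbb E_{\nu_A}|T|\le M/500$. By Markov's inequality applied to $|T|$ and to $|A\setminus T|$, the event
$$E_A=\{|T|\le M/50,\ |T\cap A|\ge s/2\}$$
has probability at least $1/2$ under $\nu_A$.

Fix a set $A_0$. The records under $\nu_A$ and $\nu_{A_0}$ can be coupled to differ only in the $2N$ core patients, and $T$ depends only on the arms of the other patients. Joint privacy therefore gives
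$$\Pr\nolimits_{\nu_{A_0}}(E_A)\ge e^{-2N\varepsilon}/2\qquad\text{for every }A.$$
For a fixed $T$ with $|T|\le M/50$, a uniformly random $A$ satisfies $|T\cap A|\ge s/2$ with probability at most $2^s50^{-s/2}\le e^{-s}$. Averaging over $A$ gives $e^{-2N\varepsilon}/2\le e^{-s}\le e^{-2N\varepsilon-1}$, which is false. ∎
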